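# The Optimal Distortion between Uncertainty Sets and Loss Functions in Classification Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A maximum-margin classifier represents each label by a convex uncertainty set built from the training samples. Kanamori, Takeda and Suzuki showed that every convex loss function generates such sets, and they proposed to revise other uncertainty sets until they come from a loss. We ask how much a set has to change in such a revision.

For $n$ samples, we prove that every uncertainty set that reweights the samples symmetrically is within a dilation factor $(2+o(1))\log n/\log\log n$, about the sample mean, of a set generated by a differentiable loss. The bound is optimal, including the constant $2$. Its order remains optimal for samples in the plane, even if the loss is chosen after the samples are seen. If one loss has to follow a whole parametrized family of sets, a factor of order $n^{1/4}$ can be unavoidable.

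The same method shows that the worst distortion of a symmetric norm on $\mathbb R^n$ from the Orlicz norms, and also from the submodular norms, is $(1+o(1))\log n/\log\log n$. The latter result closes a gap left by Patton, Russo and Singla.

## 1 Introduction

A binary classifier can be designed geometrically. The samples of each label are summarized by a convex set, called an uncertainty set, and the two sets are separated with the largest margin. Convex hulls lead to the hard-margin support vector machine (SVM), and reduced convex hulls lead to $\nu$-SVM [2, 5]. Ellipsoids play a similar role in the minimax probability machine [11]. More generally, every law-invariant coherent risk measure defines an uncertainty set [4], and SVMs based on general risk measures have been studied in [8].

A classifier can also be designed by minimizing the empirical mean of a convex loss. Kanamori, Takeda and Suzuki [9] connected the two designs. The uncertainty set of a loss $\ell$ consists of the weighted sample means whose weights lie in a level set of a sum of conjugates $\ell^*$. In other words, the weights range over an $f$-divergence ball [3]. Not every uncertainty set has this form, so they introduced a *revision*, which replaces a given set by one that does. They did not bound the difference between the two sets. This difference decides how much of the original geometric model survives.

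The closest earlier results concern norms. Divergence balls are related to Orlicz norms, and they have been compared with Lorentz and Marcinkiewicz norms through their tail behavior [6, 7]. Top-$k$ norms are within a constant factor of Orlicz norms [10]. Andoni et al. [1, Appendix B] compared an arbitrary symmetric norm on $\mathbb R^n$ with an Orlicz-type function at a logarithmic cost, and they proved a barrier of order $\sqrt{\log n}$ for the resulting embedding method. Patton, Russo and Singla [12] showed that a symmetric norm is within a factor $O(\log n)$ of a submodular norm, and that a factor $\Omega(\log n/\log\log n)$ can be necessary. We know of no general bound below order $\log n$ in these problems.

The aim of this paper is to find the worst-case cost of the best revision. We measure the cost by the dilation about the sample mean that is needed to pass between the two sets, and we show that it equals $(2+o(1))\log n/\log\log n$. The main step is an inequality for mixtures of empirical distributions. Linear programming duality turns this inequality into a loss function. The same inequality determines the asymptotics of the Orlicz and submodular approximation problems.

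Section 2 defines uncertainty sets and the distortion of a revision. Section 3 constructs the revision, and Section 4 gives the lower bounds. Section 5 treats symmetric norms, and Section 6 concludes. The longer proofs are collected in the Appendix.

We use the following notation. For $v\in\mathbb R^n$ and $S\subset\{1,\dots,n\}$, let $v(S)=\sum_{i\in S}v_i$, and let $\mathbf 1_S$ be the indicator vector of $S$. The unit vectors are $e_i$, and $v^\downarrow$ is $v$ sorted in non-increasing order. We put
$$
[v,w]=\langle v^\downarrow,w^\downarrow\rangle,\qquad F_v(s)=|\{i:v_i>s\}|,\qquad \kappa_n=\frac{\log n}{\log\log n}.
$$
The operations $|v|$, $(v-s)_+$, $v\vee w$ and $v\wedge w$ act coordinatewise. The support function of a compact set $C$ is $\sigma_C(w)=\max_{v\in C}\langle v,w\rangle$. Logarithms are natural, and every $o(1)$ term depends on $n$ alone.

## 2 Preliminaries

We consider one label at a time. Among $m$ training samples, let $x_1,\dots,x_n$, with $n\ge2$, be the inputs having this label, and let $\bar x$ be their mean. They lie in a Euclidean space or in a reproducing kernel Hilbert space. Let $\Delta\subset\mathbb R^n$ be the probability simplex, $u=(1/n,\dots,1/n)$ its center, and $V=\{v\in\mathbb R^n:\sum_iv_i=0\}$.

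### 2.1 Uncertainty sets and loss functions

A *weight set* is a non-empty compact convex set $A\subset\Delta$, other than $\{u\}$, that is invariant under permutations of the coordinates. Its uncertainty set is
$$
\mathcal U(A)=\Big\{\sum_{i=1}^n\alpha_ix_i:\alpha\in A\Big\}.
$$
The invariance means that the numbering of the samples plays no role.

The origin is an interior point of $A-u$ in $V$. Indeed, take $v\in A-u$ with $v_i>0$ and average over the permutations fixing $i$. This gives a positive multiple of $e_i-u$, so $A-u$ contains a positive multiple of $\Delta-u$.

A *loss* is a convex non-decreasing function $\ell:\mathbb R\to\mathbb R$. Its conjugate is $\ell^*(\beta)=\sup_z\{\beta z-\ell(z)\}$. According to [9, Section 3.2], the uncertainty sets that appear in the dual of loss minimization are $\mathcal U(A_\ell[c])$, where
$$
A_\ell[c]=\Big\{\alpha\in\Delta:\frac1m\sum_{i=1}^n\ell^*(m\alpha_i)\le c\Big\},\qquad c\in\mathbb R .
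$$

We call $\ell$ *regular* if it is non-negative and differentiable, $\ell'>0$, $\ell'(z)\to\infty$ as $z\to\infty$, and $\log\ell'$ is Lipschitz. Regular losses satisfy the conditions that [9] places on the loss in its Assumptions 3 and 4. For the second of these, apply [9, Lemma 7] with $\bar\xi(z)=2\sinh(Cz)$, where $C$ is the Lipschitz constant. Our proofs do not use this fact.

### 2.2 Distortion of a revision

**Definition 1.** For convex sets $C$ and $C'$, let $d(C,C')$ be the infimum of the numbers $D\ge1$ such that $C\subset aC'\subset DC$ for some $a>0$. For a weight set $A$, define
$$
\operatorname{dist}(A)=\inf_{\ell,c}\,d\big(A-u,\;A_\ell[c]-u\big),
$$
$$
\operatorname{dist}(A;x)=\inf_{\ell,c}\,d\big(\mathcal U(A)-\bar x,\;\mathcal U(A_\ell[c])-\bar x\big).
$$

In the second quantity, the loss may be adapted to the samples. We always have $\operatorname{dist}(A;x)\le\operatorname{dist}(A)$. Equality holds if the $x_i$ are affinely independent, since $v\mapsto\sum_iv_ix_i$ is then injective on $V$. This covers distinct inputs mapped by the Gaussian kernel.

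**Example 1 (diagonal revision).** The rule in [9, Section 4.2] starts from a convex function that describes the weights, and reads $\ell^*$ from its values on constant vectors. It always yields a loss, but it may change the set greatly.

Describe the reduced convex hulls by the function $\max_i\alpha_i^2$. The rule gives $\ell^*(\beta)=2\beta^2/m^2$ for $\beta\ge0$. The revised weight sets are therefore Euclidean balls about $u$, intersected with $\Delta$. Each of them reaches at least as far from $u$ in the direction $e_1-u$ as in the opposite direction.

On the other hand, $A=\{\alpha\in\Delta:\max_i\alpha_i\le1/(n-1)\}$ contains $u+t(e_1-u)$ exactly when $-1/(n-1)\le t\le1/(n-1)^2$. Hence every revised set has distortion at least $n-1$ from $A$. This happens although $A$ itself comes from a hinge loss.

## 3 Revision with Small Distortion

We first prove an inequality for mixtures, and then convert it into a loss function.

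### 3.1 An inequality for mixtures

The sum $\sum_i\ell^*(m\alpha_i)$ is linear in the empirical distribution of the weights. A bound on this sum is therefore preserved when empirical distributions are mixed. Stability under mixing is a familiar feature of loss-based risk measures [15]. We need to know how far a general symmetric set can be from having it.

For $v,w\in\mathbb R_+^n$, writing each coordinate as an integral of indicators gives
$$
[v,w]=\int_0^\infty\!\!\int_0^\infty\min\{F_v(s),F_w(t)\}\,ds\,dt. \tag{1}
$$
Mixing replaces $F_v$ and $F_w$ by expectations. Define
$$
\Lambda_n=\inf_{1<M\le R}\Big\{3+2MR+\Big(1+\frac1M\Big)\Big\lceil\frac{\log n}{\log R}\Big\rceil\Big\}.
$$
The choice $M=\log\log n$, $R=\log n/(\log\log n)^3$ shows that
$$
\Lambda_n\le(1+o(1))\kappa_n. \tag{2}
$$

**Lemma 1.** Let $X$ and $Y$ be random vectors in $\mathbb R^n_+$ with finitely many values. Suppose that $[v,w]\le\gamma$, where $\gamma>0$, for every value $v$ of $X$ and every value $w$ of $Y$. Then
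$$
\int_0^\infty\!\!\int_0^\infty\min\{\mathbb E F_X(s),\,\mathbb E F_Y(t)\}\,ds\,dt\le\gamma\Lambda_n .
$$

The proof is in Appendix A. It divides the range of the integrand into windows of ratio $R$. In one window, rare large values of $F_X$ contribute at most $\gamma$, and so do rare large values of $F_Y$. These two contributions can both be substantial in only a few windows. This gives the leading constant $1$ in (2).

### 3.2 From the inequality to a loss function

**Lemma 2.** Let $P,Q\subset\mathbb R_+^n$ be finite and non-empty. Suppose that $[v,w]\le\gamma$ for all $v\in P$ and $w\in Q$, where $\gamma>0$. Then there is a convex, non-decreasing, piecewise linear function $\Phi:\mathbb R\to\mathbb R$ such that
$$
\sum_i\Phi(v_i)\le0\quad(v\in P),\qquad\quad
\langle v,w\rangle\le\gamma\Lambda_n+\sum_i\Phi(v_i)\quad(v\in\mathbb R^n,\ w\in Q).
$$

*Proof.* We use a finite form of Kantorovich duality. Let $\mathcal S$ and $\mathcal T$ be the sets of numbers occurring as coordinates in $P$ and $Q$, respectively. Minimize $a+b$ over real variables $a,b,\phi_s,\psi_t$ subject to
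$$
\phi_s+\psi_t\ge st\ \ (s\in\mathcal S,\,t\in\mathcal T),\qquad
\sum_i\phi_{v_i}\le a\ \ (v\in P),\qquad
\sum_i\psi_{w_i}\le b\ \ (w\in Q).
$$
The dual variables are the law of a random $X\in P$, the law of a random $Y\in Q$, and a non-negative measure $\pi$ on $\mathcal S\times\mathcal T$. The constraints on them are
$$
\sum_t\pi_{st}=\mathbb E|\{i:X_i=s\}|,\qquad \sum_s\pi_{st}=\mathbb E|\{i:Y_i=t\}|.
$$
Both programs are feasible. The dual objective is
$$
\sum_{s,t}st\,\pi_{st}=\int_0^\infty\!\!\int_0^\infty\pi\big((s,\infty)\times(t,\infty)\big)\,ds\,dt .
$$
The integrand is at most $\min\{\mathbb EF_X(s),\mathbb EF_Y(t)\}$. By Lemma 1 and strong duality, some primal feasible point has $a+b\le\gamma\Lambda_n$.

Put $\Phi(s)=\max_{t\in\mathcal T}\{st-\psi_t\}-a/n$. Then $\Phi(s)\le\phi_s-a/n$ on $\mathcal S$, which gives the first claim. Summing $v_iw_i\le\Phi(v_i)+a/n+\psi_{w_i}$ over $i$ gives the second. ∎

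A weight can lie above or below $1/n$, and we apply Lemma 2 once to each side. This leads to the main theorem, which is proved in Appendix B.

**Theorem 1.** There are numbers $D_n=(2+o(1))\kappa_n$ with the following property. For every weight set $A\subset\mathbb R^n$, there exist a regular loss $\ell$ and a level $c$ such that
$$
A\subset A_\ell[c]\subset u+D_n(A-u).
$$
Consequently, for all samples $x_1,\dots,x_n$,
$$
\mathcal U(A)\subset\mathcal U(A_\ell[c])\subset\bar x+D_n\big(\mathcal U(A)-\bar x\big).
$$

**Example 2 (margins).** Revise the set of each label by Theorem 1, with its own loss. Suppose that the two dilated sets on the right-hand side are at distance $\delta>0$. Then the revised sets are at distance at least $\delta$. Since they contain the original sets, their maximum-margin direction separates the original sets by a gap of at least $\delta$.

**Example 3 (risk measures).** A law-invariant coherent risk measure on $n$ equally likely outcomes, other than the mean, has the form $\sigma_A$ for a weight set $A$. Theorem 1 provides one divergence ball such that, for all $z\in\mathbb R^n$,
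$$
\sigma_A(z)-\langle u,z\rangle\le\sigma_{A_\ell[c]}(z)-\langle u,z\rangle\le D_n\big(\sigma_A(z)-\langle u,z\rangle\big).
$$
Thus the approximation holds for the excess of the risk over the mean.

## 4 Lower Bounds on the Distortion

The results of this section hold for all losses, regular or not.

### 4.1 Pooling of weights

Call $B\subset V$ *separable* if $B=\{v\in V:\sum_i\Phi(v_i)\le c\}$ for some $c\in\mathbb R$ and some convex $\Phi:\mathbb R\to\mathbb R\cup\{\infty\}$. Separable sets are convex and permutation invariant. Every set $a(A_\ell[c]-u)$ with $a>0$ is compact, and it is separable because the constraint $\alpha_i\ge0$ can be included in $\Phi$.

**Lemma 3.** Let $B$ be separable, and let $v^1,\dots,v^R\in B$. Let $S_r$ and $T_r$ be index sets with $|S_r|=R|T_r|$, where $T_1,\dots,T_R$ are disjoint. Then some $\bar v\in B$ satisfies $\bar v(T_r)=v^r(S_r)/R$ for all $r$.

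*Proof.* Divide the $Rn$ coordinates of $v^1,\dots,v^R$ into $n$ groups of size $R$. Do this so that the groups numbered by $T_r$ consist of the coordinates $v^r_i$ with $i\in S_r$. Let $\bar v_i$ be the mean of the $i$-th group. Then $\bar v\in V$, and $\bar v(T_r)$ has the required value. Jensen's inequality gives $\sum_i\Phi(\bar v_i)\le\frac1R\sum_r\sum_i\Phi(v_i^r)\le c$. ∎

### 4.2 Optimality of the revision

The hard weight sets are convex hulls of about $\kappa_n$ rescaled reduced convex hulls. Each of these moves weight onto a group of samples of a different size. Lemma 3 shows that a separable set allowing each move must also allow a combination of all of them. The combination lies far outside the original set. The details are in Appendix C.

**Theorem 2.** For all sufficiently large $n$, the following statements hold.

1. There is a weight set $A$ with $\operatorname{dist}(A)\ge(2-o(1))\kappa_n$.
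2. There are a weight set $A$ and points $x_1,\dots,x_n\in\mathbb R^2$ with $\operatorname{dist}(A;x)\ge(1-o(1))\kappa_n$.

Theorems 1 and 2 together give
$$
\sup_A\operatorname{dist}(A)=(2+o(1))\frac{\log n}{\log\log n}.
$$
The same value is obtained for $\sup_A\operatorname{dist}(A;x)$ on every affinely independent sample. In every dimension at least two, adapting the loss to the samples improves the worst case by a factor of at most $2+o(1)$.

### 4.3 Parametrized uncertainty sets

Theorem 1 revises one set. The algorithm of [9] also optimizes the size of the set within a family. One may therefore ask for a single loss that follows the family at every size. The cost of this can be polynomial in $n$, even for the dilates of a fixed set.

**Theorem 3.** Let $n=2k^2$ and $K=\{v\in V:\|v\|_\infty\le1,\ \|v\|_1\le2k\}$. Let $\ell$ be a loss and $D\ge1$. Suppose that for every $r\in(0,1/n]$ there is a level $c$ with
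$$
rK\subset A_\ell[c]-u\subset DrK .
$$
Then $D>\sqrt k/2$. The truncated quadratic loss $(1+z)_+^2$ achieves $D=\sqrt{2k}$.

*Proof.* The function $\Phi(s)=\ell^*(ms+m/n)/m$ is finite on $[-1/n,1/n]$, by the case $r=1/n$. By convexity, $\varphi(s)=\Phi(s)+\Phi(-s)-2\Phi(0)$ is non-decreasing on $[0,1/n]$. If $v$ consists of $j$ pairs $(s,-s)$ and zeros, then $\sum_i\Phi(v_i)=n\Phi(0)+j\varphi(s)$.

Let $r>0$ be small. The vector with $k$ pairs $\pm r$ belongs to $rK$. The vector with one pair $\pm2Dr$ and the vector with $k^2$ pairs $\pm2Dr/k$ belong to $\Delta-u$, but not to $DrK$. Hence
$$
\varphi(2Dr)>k\varphi(r),\qquad k\varphi(2Dr/k)>\varphi(r).
$$
Replacing $r$ by $kr/(2D)$ in the second inequality, we obtain $\varphi(2Dr)>k\varphi(r)>\varphi(kr/(2D))$ for small $r$. Thus $4D^2>k$.

For the truncated quadratic loss, $\ell^*(\beta)=\beta^2/4-\beta$ on $\beta\ge0$. Its weight sets are Euclidean balls about $u$, intersected with $\Delta$. The set $K$ contains the unit ball of $V$ and lies in the ball of radius $\sqrt{2k}$. ∎

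## 5 Approximation of Symmetric Norms

A norm on $\mathbb R^n$ is *symmetric* if it is invariant under permutations and sign changes. An *Orlicz norm* has unit ball $\{v:\sum_iG(|v_i|)\le1\}$, where $G:\mathbb R_+\to\mathbb R_+$ is convex and non-zero, with $G(0)=0$. Following [12], a sign-invariant norm $\mathcal N$ is *submodular* if
$$
\mathcal N(v\vee w)+\mathcal N(v\wedge w)\le\mathcal N(v)+\mathcal N(w),\qquad v,w\in\mathbb R^n_+ .
$$

The next lemma links the two classes. It is an instance of Topkis's principle that partial minimization preserves submodularity [13]. See [14] for a study of submodularity of risk measures.

**Lemma 4.** The dual of an Orlicz norm is submodular.

**Theorem 4.** Let $\mathcal C$ be the class of Orlicz norms, of their duals, or of submodular norms. Let $D(\mathcal C,n)$ be the infimum of the numbers $D$ such that every symmetric norm $\|\cdot\|$ on $\mathbb R^n$ satisfies $\|\cdot\|\le\mathcal N\le D\|\cdot\|$ for some $\mathcal N\in\mathcal C$. In all three cases,
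$$
D(\mathcal C,n)=(1+o(1))\frac{\log n}{\log\log n}.
$$

Both proofs are in Appendix D. For submodular norms, the earlier bounds in terms of $n$ were $O(\log n)$ and $\Omega(\log n/\log\log n)$ [12, Lemmas 2.5 and 2.7]. Theorem 4 lowers the order of the upper bound and identifies the constant. Our lower bound for this class uses the incremental argument of [12] on a different norm.

## 6 Conclusion

We determined how much a symmetric uncertainty set may have to change in order to come from a loss function. A dilation by $(2+o(1))\log n/\log\log n$ always suffices, and it is sometimes necessary. The corresponding factor for symmetric norms is half as large. The difference arises because a weight set treats increases and decreases of the weights separately.

These results concern finite samples. The loss in Theorem 1 depends on the weight set and the sample size, so consistency theorems for a fixed loss do not apply to it directly. The linear program that produces it may be exponentially large. We have not determined the leading constant in a fixed dimension, which lies between $1$ and $2$ in dimensions at least two. The worst distortion over all parametrized families also remains open.

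## Appendix

### A Proof of Lemma 1

By scaling, we assume $\gamma=1$. We may also take $X$ and $Y$ independent. Write $f=\mathbb EF_X$ and $g=\mathbb EF_Y$. Let $\bar f(s)$ be the maximum of $F_v(s)$ over the values $v$ of $X$, and define $\bar g(t)$ in the same way from $Y$. The arguments $s,t$ are non-negative throughout. Fix $1<M\le R$.

Let $s_{\max}$ and $t_{\max}$ be the largest coordinates occurring in $X$ and $Y$. The hypothesis gives $s_{\max}t_{\max}\le1$, and $\min\{f,g\}$ vanishes outside $[0,s_{\max})\times[0,t_{\max})$. Hence the region where $\min\{f,g\}\le1$ contributes at most $1$. Since $f,g\le n$, the rest is covered by the windows
$$
\Omega_j=\{(s,t):R^{j-1}<\min\{f(s),g(t)\}\le R^j\},\qquad j=1,\dots,\lceil\log n/\log R\rceil .
$$

Put $C_j=MR^j$. The sets $\{\bar f>C_j\}$ and $\{\bar g>C_j\}$ are intervals $[0,s_j)$ and $[0,t_j)$, with endpoint $0$ if they are empty. There are finitely many values, and every $F_v$ is non-increasing. Hence one value $v$ of $X$ has $F_v>C_j$ on all of $[0,s_j)$. Likewise, one value $w$ of $Y$ has $F_w>C_j$ on $[0,t_j)$. Applying (1) to this pair gives
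$$
s_jt_jC_j\le1. \tag{3}
$$
Define
$$
I_j=\{s\ge s_j:f(s)>R^{j-1}\},\qquad J_j=\{t\ge t_j:g(t)>R^{j-1}\},
$$
$$
a_j=t_j\int_{I_j}f,\qquad b_j=s_j\int_{J_j}g,\qquad p_j=\frac1{C_j}\int_{I_j}f\int_{J_j}g .
$$

**Step 1: one window.** Split $\Omega_j$ into four parts.

- The part with $s<s_j$ and $t<t_j$ contributes at most $R^js_jt_j\le1/M$, by (3).
- The part with $s\ge s_j$ and $t<t_j$ has $s\in I_j$. It contributes at most $a_j$.
- The part with $s<s_j$ and $t\ge t_j$ has $t\in J_j$. It contributes at most $b_j$.
- The last part lies in $I_j\times J_j$, where $\min\{f,g\}\le fg/R^{j-1}$. It contributes at most $MRp_j$.

**Step 2: $a_j+b_j\le1+p_j$.** Let $v$ be the value chosen above. For $s<s_j$ and $t\in J_j$, we have $F_Y(t)\le C_j<F_v(s)$. Therefore (1) gives
$$
1\ge[v,Y]\ge s_j\int_{J_j}F_Y(t)\,dt .
$$
Taking expectations yields $b_j\le1$. By symmetry, $a_j\le1$. Moreover, $a_jb_j\le p_j$ by (3). The claim follows from $(1-a_j)(1-b_j)\ge0$.

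**Step 3: $\sum_jp_j\le2$.** On $I_j\times J_j$, both $F_X(s)$ and $F_Y(t)$ are at most $C_j$. By independence,
$$
p_j=\mathbb E\iint_{I_j\times J_j}\frac{F_X(s)F_Y(t)}{C_j}\,ds\,dt\le\mathbb E\iint_{I_j\times J_j}\min\{F_X(s),F_Y(t)\}\,ds\,dt .
$$
If $s\in I_j$, then $R^{j-1}<f(s)\le C_j\le R^{j+1}$. Thus each $s$ belongs to at most two of the sets $I_j$. It follows that $\sum_jp_j\le2\,\mathbb E\big([X,Y]\big)\le2$.

By Steps 1 and 2, the $j$-th window contributes at most $1+1/M+(MR+1)p_j$. By Step 3, the whole integral is at most
$$
1+\Big(1+\frac1M\Big)\Big\lceil\frac{\log n}{\log R}\Big\rceil+2(MR+1).
$$
Taking the infimum over $M$ and $R$ completes the proof. ∎

### B Proof of Theorem 1

**Step 1: centered vectors.** For $v,w\in V$, Hoeffding's covariance identity reads
$$
[v,w]=\frac1n\iint_{\mathbb R^2}\min\{F_v(s),F_w(t)\}\,\big(n-\max\{F_v(s),F_w(t)\}\big)\,ds\,dt. \tag{4}
$$
To verify it, put $y_k=\mathbf 1_{\{1,\dots,k\}}-ku$. Then $v^\downarrow=\int_{\mathbb R}y_{F_v(s)}\,ds$ and $\langle y_k,y_l\rangle=\min\{k,l\}-kl/n$.

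The integrand in (4) is non-negative. Suppose that $F_v(0)\le F_w(0)$. On the quadrant $s>0>t$, the integrand equals $F_v(s)(n-F_w(t))$. Its integral there is $\sum_i(v_i)_+\cdot\sum_i(-w_i)_+=\|v\|_1\|w\|_1/4$. In the other case we exchange $v$ and $w$. Thus
$$
\|v\|_1\|w\|_1\le4n[v,w]. \tag{5}
$$

**Step 2: the two tails.** Fix $\varepsilon\in(0,1)$, and put $\gamma=(1+\varepsilon)^2$. Let $K=A-u$, and let $K^\circ=\{w\in V:\sigma_K(w)\le1\}$ be its polar. Both sets are compact and have the origin as an interior point in $V$. Choose finite sets $P,Q\subset V$ such that
$$
K\subset\operatorname{conv}P\subset(1+\varepsilon)K,\qquad K^\circ\subset\operatorname{conv}Q\subset(1+\varepsilon)K^\circ .
$$
Permutation invariance gives $[v,w]\le\gamma$ for $v\in P$ and $w\in Q$. Define
$$
s_0=\max_{v\in P}\frac{\|v\|_1}{2\varepsilon n},\qquad t_0=\max_{w\in Q}\frac{\|w\|_1}{2\varepsilon n}.
$$
By (5),
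$$
t_0\|v\|_1\le2\gamma/\varepsilon\quad(v\in P),\qquad s_0\|w\|_1\le2\gamma/\varepsilon\quad(w\in Q). \tag{6}
$$

Let $v\in P$ and $w\in Q$. Markov's inequality gives $F_v(s)\le\varepsilon n$ for $s\ge s_0$, and $F_w(t)\le\varepsilon n$ for $t\ge t_0$. Restricting (4) to this quadrant and using (1), we get
$$
[(v-s_0)_+,(w-t_0)_+]\le\frac{\gamma}{1-\varepsilon}.
$$
The same bound holds for $-v$ and $-w$, since $[-v,-w]=[v,w]$.

For each sign, apply Lemma 2 to the sets $\{(\pm v-s_0)_+:v\in P\}$ and $\{(\pm w-t_0)_+:w\in Q\}$. Call the resulting function $\Phi_\pm$, and define
$$
\Phi(s)=\Phi_+\big((s-s_0)_+\big)+\Phi_-\big((-s-s_0)_+\big)+t_0|s| .
$$
This function is convex and piecewise linear. Lemma 2 and (6) give
$$
\sum_i\Phi(v_i)\le2\gamma/\varepsilon \tag{7}
$$
for $v\in P$. By convexity, (7) holds for all $v\in K$.

All real numbers $s,t$ satisfy
$$
st\le(s-s_0)_+(t-t_0)_++(-s-s_0)_+(-t-t_0)_++t_0|s|+s_0|t| .
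$$
Sum this over the coordinates of $v\in V$ and $w\in Q$. By Lemma 2 and (6),
$$
\langle v,w\rangle\le\sum_i\Phi(v_i)+\frac{2\gamma\Lambda_n}{1-\varepsilon}+\frac{2\gamma}{\varepsilon}. \tag{8}
$$
By linearity in $w$, (8) holds for all $v\in V$ and $w\in K^\circ$.

**Step 3: the loss.** Let $\tau=1/\log n$. Define $h(\beta)=\infty$ for $\beta<0$, and
$$
h(\beta)=m\Big\{\Phi\Big(\frac\beta m-\frac1n\Big)-\Phi\Big(-\frac1n\Big)\Big\}+\tau\beta\log\frac\beta m,\qquad\beta\ge0,
$$
where $0\log0=0$. The function $h$ is closed, superlinear, and strictly convex on its domain. Hence $\ell=h^*$ is finite and differentiable, $\ell^*=h$, and $\ell\ge-h(0)=0$.

The derivative $\beta=\ell'(z)$ is characterized by $z\in\partial h(\beta)$. Since $\partial h(0)$ is empty, this means that $\beta>0$ and
$$
z\in\partial\Phi(\beta/m-1/n)+\tau\log(\beta/m)+\tau .
$$
The subdifferential $\partial\Phi$ is bounded and monotone. Therefore $\ell'(z)\to\infty$ as $z\to\infty$, and $\log\ell'$ is Lipschitz with constant $1/\tau$. Thus $\ell$ is a regular loss.

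For $\alpha=u+v\in\Delta$,
$$
\frac1m\sum_i\ell^*(m\alpha_i)=\sum_i\Phi(v_i)-n\Phi(-1/n)+\tau\sum_i\alpha_i\log\alpha_i ,
$$
and the last term lies in $[-1,0]$. Set $c=2\gamma/\varepsilon-n\Phi(-1/n)$. Then (7) shows that $A\subset A_\ell[c]$.

Conversely, $u+v\in A_\ell[c]$ implies $\sum_i\Phi(v_i)\le2\gamma/\varepsilon+1$. By (8) and the bipolar theorem, $v\in DK$ with
$$
D=(1+\varepsilon)^2\Big(\frac{2\Lambda_n}{1-\varepsilon}+\frac4\varepsilon\Big)+1 .
$$
For large $n$, take $\varepsilon=\kappa_n^{-1/2}$. Then (2) gives $D\le(2+o(1))\kappa_n$. ∎

### C Proof of Theorem 2

#### C.1 Choice of scales

Put
$$
q=\lceil\log\log n\rceil,\qquad N=\Big\lfloor\frac{\log n}{\log(q^7\log n)}\Big\rfloor-4,\qquad\omega=\frac{q+1}{q-1}.
$$
Then $N=(1+o(1))\kappa_n$ and $\omega=1+o(1)$. For large $n$, we have $q\ge4$, $2\le N\le\log n$, and
$$
n\ge(q^7N)^{N+4}. \tag{9}
$$

Given an integer $R$ with $N\le R\le qN$, define
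$$
b_j=(qR)^j,\qquad k_j=(q^2R)^j,\qquad j=1,\dots,N.
$$
By (9), $\sum_j(R+1)k_j\le4qN(q^3N)^N\le n/q$. We can therefore fix pairwise disjoint index sets $S_1,T_1,\dots,S_N,T_N$ with $|S_j|=Rk_j$ and $|T_j|=k_j$.

Define a symmetric norm and a vector by
$$
\|w\|_{(R)}=\max_{1\le j\le N}\ \max_{|S|=Rk_j}\frac{b_j}{|S|}\sum_{i\in S}|w_i|,\qquad z=\sum_{j=1}^N\frac R{b_j}\mathbf 1_{T_j}.
$$
In the $j$-th term of $\|z\|_{(R)}$, the block $T_l$ contributes at most $b_j\min\{k_l,Rk_j\}/(k_jb_l)$. This is at most $q^{l-j}$ for $l\le j$, and at most $R(qR)^{j-l}\le q^{j-l}$ for $l>j$. Hence
$$
\|z\|_{(R)}\le\sum_{r\in\mathbb Z}q^{-|r|}=\omega. \tag{10}
$$
Finally, let
$$
K_R=\operatorname{conv}\Big\{b_j\Big(\frac{\mathbf 1_S}{|S|}-u\Big):1\le j\le N,\ |S|=Rk_j\Big\}\subset V .
$$

#### C.2 Proof of the first statement

Take $R=2N$ and $K=\operatorname{conv}(K_R\cup-K_R)$. For small $\delta>0$, the set $A=u+\delta K$ is a weight set. It is enough to bound $D$ from below when a separable set $B$ satisfies $K\subset B\subset DK$.

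Choose $T_j'\subset S_j$ with $|T_j'|=k_j$. Apply Lemma 3 to the $2N$ vectors $\pm b_j(\mathbf 1_{S_j}/|S_j|-u)\in B$. Use the pair $(S_j,T_j)$ for the plus sign and $(S_j,T'_j)$ for the minus sign. We obtain $\bar v\in B$ with
$$
\bar v(T_j)=-\bar v(T_j')=\frac{b_j}R\Big(1-\frac{|S_j|}n\Big)\ge\frac{b_j}R\Big(1-\frac1q\Big).
$$
Let $w=\sum_j(R/b_j)(\mathbf 1_{T_j}-\mathbf 1_{T_j'})$. Then $\langle\bar v,w\rangle\ge2N(1-1/q)$.

We have $\langle u,w\rangle=0$, and the positive parts of $w$ and $-w$ are permutations of $z$. Thus (10) gives $\sigma_K(w)\le\omega$. It follows that
$$
D\ge\frac{2N(1-1/q)}{\omega}=(2-o(1))\kappa_n .\qquad∎
$$

#### C.3 Proof of the second statement

Take $R=N$, $K=K_N$, and $A=u+\delta K$ for small $\delta>0$. Define the samples by
$$
x_i=\begin{cases}(q^{-j},\,q^{-2j})/b_j,& i\in S_j,\\ (-N/b_j,\,0),& i\in T_j,\\ (0,0),&\text{otherwise.}\end{cases}
$$
The points $(q^{-j},q^{-2j})$ lie on a parabola. Its tangent lines will let us examine the groups $S_j$ one at a time.

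For $\xi\in\mathbb R^2$, call $(\langle\xi,x_i\rangle)_{i=1}^n$ the score vector of $\xi$. It is enough to bound $D$ from below when a non-empty compact separable set $B$ satisfies
$$
\sigma_K(w)\le\sigma_B(w)\le D\sigma_K(w)\quad\text{for every score vector }w. \tag{11}
$$
We may assume $D\le N$, since otherwise there is nothing to prove. Averaging over permutations shows that $0\in B$.

Let $w^-$, $w^0$ and $w^j$, for $1\le j\le N$, be the score vectors of $(0,-1)$, $(-1,0)$ and $(2q^j,-q^{2j})$, respectively. We have $\sum_i\|x_i\|_1=N\sum_j(1+q^{-j}+q^j)\le4Nq^N$. Hence each of these score vectors has $\ell_1$ norm at most $\Gamma=4Nq^{3N}$. With $\eta=b_N\Gamma/n$, each of them satisfies
$$
\Big|\sigma_K(w)-\max_j\max_{|S|=Nk_j}\frac{b_jw(S)}{|S|}\Big|\le\eta. \tag{12}
$$
By (9),
$$
2q^4N^2\Gamma\eta=\frac{32\,q^{7N+4}N^{N+4}}{n}\le1. \tag{13}
$$
In particular, $\Gamma/n\le\eta\le1/(2q^3N)\le1/q$.

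**Step 1: negative coordinates in $B$ are small.** Suppose that some $v\in B$ has a coordinate $-\mu<0$. Move this coordinate to a position $i\in S_1$, and average the remaining coordinates. This gives $v'=-\frac{\mu n}{n-1}(e_i-u)\in B$. Since $w_i^-=-1/(q^3N)$,
$$
\langle v',w^-\rangle\ge\mu\Big(\frac1{q^3N}-\frac\Gamma n\Big)\ge\frac\mu{2q^3N}.
$$
All coordinates of $w^-$ are non-positive, so $\sigma_K(w^-)\le\eta$ by (12). Now (11) and (13) give
$$
\mu\le2q^3N^2\eta\le\frac1{q\Gamma}. \tag{14}
$$

**Step 2: $B$ can move weight onto the groups $S_j$.** Define $\theta_j=\max_{v\in B}v(S_j)/b_j\ge0$. On $S_l$, the vector $w^j$ has the constant value $(2q^{j-l}-q^{2(j-l)})/b_l$. This value is $1/b_j$ for $l=j$, and it lies in $(0,2q^{j-l}/b_l)$ for $l>j$.

All other coordinates of $w^j$ are non-positive. By (14), they contribute at most $1/q$ to $\langle v,w^j\rangle$ for any $v\in B$. Using (11) and (12), we get
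$$
1-\frac1q\le\sigma_K(w^j)\le\sigma_B(w^j)\le\theta_j+2\sum_{l>j}q^{j-l}\theta_l+\frac1q .
$$
Summing over $j$ gives
$$
N(1-2/q)\le\omega\sum_j\theta_j. \tag{15}
$$

**Step 3: pooling.** Apply Lemma 3 to $N$ vectors attaining $\theta_1,\dots,\theta_N$. We obtain $\bar v\in B$ with $\bar v(T_j)=\theta_jb_j/N$. Since $\bar v\in B$, we also have $\bar v(S_j)\le\theta_jb_j$. The score vector $w^0$ equals $z-\sum_j(q^{-j}/b_j)\mathbf 1_{S_j}$, so
$$
\langle\bar v,w^0\rangle\ge(1-1/q)\sum_j\theta_j .
$$
On the other hand, $w^0\le z$. Hence (10) and (12) give $\sigma_K(w^0)\le\omega+1/q$. Combining these bounds with (11) and (15), we conclude that
$$
D\ge N\,\frac{(1-1/q)(1-2/q)}{\omega(\omega+1/q)}=(1-o(1))\kappa_n .\qquad∎
$$

### D Proofs of Lemma 4 and Theorem 4

#### D.1 Proof of Lemma 4

Let $G$ define the Orlicz norm, and let $G(s_*)=1$. By Lagrange duality, the dual norm of $w\in\mathbb R^n_+$ is
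$$
\mathcal N(w)=\min_{\tau\ge0}\Big\{\tau+\sum_ig(w_i,\tau)\Big\},\qquad g(t,\tau)=\max_{0\le s\le s_*}\{st-\tau G(s)\}.
$$

The function $g$ is submodular on $\mathbb R_+^2$. To see this, it suffices to check that
$$
g(t,\tau')+g(t',\tau)\le g(t,\tau)+g(t',\tau')\qquad(t>t',\ \tau<\tau').
$$
Let $s_1$ and $s_2$ attain the two maxima on the left. Insert $s_1\vee s_2$ in $g(t,\tau)$, and $s_1\wedge s_2$ in $g(t',\tau')$. The resulting sum exceeds the left side by $(\tau'-\tau)(G(s_1)-G(s_2))$ if $s_1\ge s_2$, and by $(t-t')(s_2-s_1)$ otherwise. Both amounts are non-negative.

Now let $\tau$ and $\tau'$ be optimal multipliers for $w$ and $w'$. Using $\tau\vee\tau'$ for $w\vee w'$ and $\tau\wedge\tau'$ for $w\wedge w'$ proves the lemma. ∎

#### D.2 Proof of Theorem 4

The dual of a symmetric norm is symmetric, and duality preserves distortion. Hence $D(\mathcal C,n)$ is the same for Orlicz norms and for their duals. By Lemma 4, it remains to prove the upper bound for Orlicz norms and the lower bound for submodular norms.

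**Upper bound.** Let $K$ and $K^\circ$ be the unit balls of a symmetric norm and of its dual. Choose finite sets $P\subset(1+1/n)K$ and $Q\subset(1+1/n)K^\circ$ of non-negative vectors. Choose them so that the convex hulls of their sign changes contain $K$ and $K^\circ$, respectively.

Let $\Phi$ be given by Lemma 2 with $\gamma=(1+1/n)^2$, and put $B=\{v:\sum_i\Phi(|v_i|)\le1\}$. This set is convex and sign invariant, and it contains $P$. Hence $K\subset B$. For $v\in B$ and $w\in Q$, we have $\langle|v|,w\rangle\le\gamma\Lambda_n+1$. Hence $B\subset(\gamma\Lambda_n+1)K$.

Since $\Phi$ is non-decreasing, the first claim of Lemma 2 gives $\Phi(0)\le0$. Thus $B$ is the Orlicz ball of $G=(\Phi-\Phi(0))/(1-n\Phi(0))$, which is non-zero on $\mathbb R_+$ because $B$ is bounded. The upper bound follows from (2).

**Lower bound.** Use the construction of Appendix C.1 with $R=qN$. Suppose that $\mathcal N$ is submodular and $\|\cdot\|_{(R)}\le\mathcal N\le D\|\cdot\|_{(R)}$. We build vectors $z^0=0,z^1,\dots,z^N$ in turn.

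At stage $j$, split $S_j$ into $R$ blocks of size $k_j$. Let $y_1,\dots,y_R$ be the indicator vectors of these blocks, multiplied by $R/b_j$. Their supports are disjoint, so submodularity gives
$$
\sum_{r=1}^R\big\{\mathcal N(z^{j-1}+y_r)-\mathcal N(z^{j-1})\big\}\ge\mathcal N\Big(z^{j-1}+\frac R{b_j}\mathbf 1_{S_j}\Big)-\mathcal N(z^{j-1})\ge R-\mathcal N(z^{j-1}).
$$
Let $z^j=z^{j-1}+y_r$, where $r$ gives the largest term on the left. Then
$$
R-\mathcal N(z^j)\le(1-1/R)\big(R-\mathcal N(z^{j-1})\big).
$$
After $N$ stages,
$$
\mathcal N(z^N)\ge R\big\{1-(1-1/R)^N\big\}\ge N(1-1/q).
$$
The vector $z^N$ is a permutation of $z$, so $\|z^N\|_{(R)}\le\omega$ by (10). Therefore $D\ge N(1-1/q)/\omega=(1-o(1))\kappa_n$. ∎
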